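# On the Limits of Sparsity Pattern Control in Gaussian Compressive Sensing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huleihel, Merhav and Shamai derived achievable rates for a linear channel whose input is a binary pattern multiplied by random amplitudes. We determine how far three of these rates can be improved, in the large-system limit, when the law of the pattern may be any function of the sensing matrix. The matrix is i.i.d. Gaussian. The amplitudes are i.i.d., symmetric, and independent of the pattern and the matrix. The three settings are a controlled pattern, a pattern that alone carries the message, and a wiretap channel whose eavesdropper sees a subset of the legitimate measurements.

In each setting, knowledge of the matrix gives no gain in rate. The optimum under an average sparsity constraint is the concave envelope of the memoryless rate. In the first setting, this proves the conjectured optimality of memoryless patterns, even against a transmitter that knows the matrix. In the other two, with Gaussian amplitudes, memory can raise the rate by an unbounded factor. For an eavesdropper with an independent matrix, we obtain the optimal prelog for Gaussian amplitudes, and the exact rate for two restricted classes of policies.

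## I. Introduction

A compressed sensing system observes a sparse vector through a small number of noisy linear measurements. When the vector is a codeword, the system becomes a channel, and the support of the vector becomes a resource. For example, it may specify which transmit antennas are switched on.

Building on [2] and [3], Huleihel, Merhav and Shamai [1] derived rates for several such channels and asked which law of the support is best. They conjectured that a memoryless pattern maximizes the mutual information among all pattern laws. They stated that memory is also useless when only the pattern carries information [1, Sec. IV-C], and, within a mean-field class of laws, for secrecy [1, Th. 9]. After their Theorems 4 and 9, they suggested that these conclusions may change if the transmitter knows the sensing matrices.

The replica formula for memoryless inputs has since been proved [4]–[6]. Formulas for dependent inputs were proposed in [7] and [8], and proved for a class of matrix priors in [9]. A wiretap channel with sparse binary inputs was studied in [10]. In these works, the input is independent of the matrix. Antenna selection [11], [12] does adapt the support to the matrix, but there the support is a function of the matrix and carries no message. We know of no earlier sharp converse for a pattern that both depends on the matrix and carries information.

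This paper proves such a converse. There are two reasons why it is not routine. First, knowing the matrix does increase the rate if the input covariance can be shaped [13]. Second, the usual bound on selection bias [14] covers a choice among $e^{o(n^2)}$ input laws. A transmitter that designs a pattern code for each matrix chooses among doubly exponentially many.

We use instead the fact that a single pattern contains at most $n$ bits. We give the transmitter a slightly noisy copy of the matrix. This costs little, by concavity, and it bounds the Fisher information of the pattern about the matrix. Gaussian integration by parts, in the spirit of Stein [15], then expresses the gain as a correlation between the Fisher score and the posterior mean of the input. The main work is to show that this correlation is negligible. For that step we borrow a weak side channel from [16], the covariance process of stochastic localization [17], and the idea behind the Garsia–Neveu lemma [18]. The matching achievability is ordinary time sharing.

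Section II sets up the model, and Section III gives the converse. Sections IV and V apply it to channel coding and to the wiretap channel. Section VI concludes, and the appendices contain the longer proofs.

## II. Model and Problem Formulation

The channel is
$$
Y=HX+W,\qquad X_i=S_iU_i,\quad 1\le i\le n. \tag{1}
$$
The $k\times n$ matrix $H$ has i.i.d. $\mathcal N(0,1/n)$ entries, with $k\le n$ and $k/n\to q\in(0,1]$. It stands for the nonzero rows of the matrix $AH$ of [1], and it is known to the receiver. The noise $W$ is standard Gaussian. The amplitudes $U_i$ are i.i.d. and symmetric about zero, with variance $\sigma^2>0$ and a finite third absolute moment. In [1] they are Gaussian. The three objects $U$, $W$ and $(S,H)$ are independent.

A *policy* is a measurable map $H\mapsto\pi_H$, where $\pi_H$ is the conditional law of $S\in\{0,1\}^n$ given $H$. It is *blind* if it does not depend on $H$. The density of a pattern is $m_S=n^{-1}\sum_iS_i$.

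As in [1], we study the information rates of a controlled pattern and of an informative pattern,
$$
R_c=\tfrac1nI(X;Y|H),\qquad R_i=\tfrac1nI(S;Y|H).
$$
For the wiretap channel, let $Y_j=H_jX+W_j$ have $k_j$ entries, where $k_j/n\to q_j$ and $0<q_2<q_1\le1$. The policy may depend on both matrices, and
$$
R_w=\tfrac1n\big[I(X;Y_1|H_1,H_2)-I(X;Y_2|H_1,H_2)\big].
$$
The joint law of $(H_1,H_2)$ is irrelevant for blind policies, but we must now specify it.

- In the *nested model*, $(H_2,Y_2)$ consists of the first $k_2$ rows of $(H_1,Y_1)$. The channel is degraded for every realization of the matrices.
- In the *independent model*, $H_1$ and $H_2$ are independent.

Fix $p\in(0,1)$. We write $C_c(p)$, $C_i(p)$ and $C_w(p)$ for the supremum of the limit superior of the corresponding rate, over all sequences of policies with $\mathbb E m_S\to p$. This is the average sparsity constraint of [1].

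Logarithms are natural, and $h_2$ is the binary entropy. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The least concave majorant of a continuous function $\varphi$ on $[0,1]$ is $\operatorname{conc}\varphi$. All $o(\cdot)$ error terms are uniform over the policies or laws under discussion.

## III. Mutual Information Rates

Let $\ell(\lambda)=\frac12(\lambda-1-\log\lambda)$, and let $N$ be an independent standard normal variable.

**Theorem 1 (replica formula, [6]; see also [4], [5]).** Suppose that $X$ is independent of $H$ and has i.i.d. entries with a finite third absolute moment. If $k/n\to q\in(0,\infty)$, then
$$
\tfrac1nI(X;HX+W|H)\to\min_{\lambda>0}\big\{I(X_1;\sqrt{q\lambda}X_1+N)+q\ell(\lambda)\big\}.
$$

The inf–sup form in [6] reduces to this one by Legendre duality. Indeed, the scalar information is concave in the SNR, and $\frac12\log(1+v)=\min_\lambda\{\lambda v/2+\ell(\lambda)\}$.

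For $S_0\sim\text{Bernoulli}(x)$ independent of $U_1$, define
$$
\mathcal I_1(x,q)=\min_{\lambda>0}\big\{I(S_0U_1;\sqrt{q\lambda}S_0U_1+N)+q\ell(\lambda)\big\}, \tag{2}
$$
$$
\mathcal I_2(x,q)=\min_{\lambda>0}\big\{xI(U_1;\sqrt{q\lambda}U_1+N)+q\ell(\lambda)\big\}. \tag{3}
$$
These are the two rates of [1], normalized for real signals. Both minima are attained in $(0,1]$, and
$$
\mathcal I_2\le\mathcal I_1\le\mathcal I_2+h_2(x). \tag{4}
$$

For a pattern law $\pi$ and a deterministic matrix $B$, put
$$
F(\pi,B)=I(X;BX+W),\qquad \bar F(\pi)=\mathbb EF(\pi,H).
$$
Thus $nR_c=\mathbb EF(\pi_H,H)$. The following three lemmas are proved in Appendix B.

**Lemma 1 (continuity).** Let $(V,V')$ be a pair of square-integrable vectors in $\mathbb R^k$, independent of $W$. Then
$$
|I(V;V+W)-I(V';V'+W)|\le(k\,\mathbb E|V-V'|^2)^{1/2}.
$$
In particular, $|F(\pi,B)-F(\pi,B')|\le\sigma\sqrt k\,\|B-B'\|_F$.

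**Lemma 2 (small families).** For any fixed family of $M$ pattern laws,
$$
\mathbb E\max_\pi|F(\pi,H)-\bar F(\pi)|\le\sigma\sqrt{2\log(2M)}.
$$

**Lemma 3 (blind laws).** If $\pi$ is permutation invariant, then $\bar F(\pi)=n\mathbb E_\pi\mathcal I_1(m_S,q)+o(n)$. If $\pi$ is a point mass at a pattern of density $x$, then $\bar F(\pi)=n\mathcal I_2(x,q)+o(n)$.

Applying Lemmas 2 and 3 to the $2^n$ point masses shows that every policy satisfies
$$
\tfrac1nI(X;Y|S,H)=\mathbb E\,\mathcal I_2(m_S,q)+o(1). \tag{5}
$$

To go beyond small families, call a policy *$K$-smooth* if it meets two conditions. It is positive and $C^1$ in $H$ on a fixed set of patterns, and vanishes on the others. Moreover,
$$
\mathbb E\|\nabla_H\log\pi_H(S)\|_F^2\le Kn^2. \tag{6}
$$

**Theorem 2 (smooth policies).** Fix $K$. Every $K$-smooth policy satisfies
$$
\mathbb EF(\pi_H,H)=\mathbb E\bar F(\pi_H)+o(n).
$$
This remains true if the policy also depends on a random element independent of $H$, with (6) averaged over that element.

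*Proof.* See Appendix A. ∎

Thus a law chosen smoothly for one matrix performs equally well on an independent matrix. The main converse removes the smoothness assumption. It includes the case of no eavesdropper, $k_2=q_2=0$, with the convention $\mathcal I_1(x,0)=0$.

**Theorem 3 (arbitrary policies).** In the nested model, every policy satisfies
$$
R_w\le\mathbb E\big[\mathcal I_1(m_S,q_1)-\mathcal I_1(m_S,q_2)\big]+o(1). \tag{7}
$$
Blind permutation-invariant policies attain equality up to $o(1)$.

*Proof.* The last assertion follows from Lemma 3. For (7), write $H=H_1$ and
$$
\Psi(\pi,H)=F(\pi,H_1)-F(\pi,H_2).
$$
Up to a constant, $\Psi$ is the conditional differential entropy of the last $k_1-k_2$ outputs given the first $k_2$. It is therefore concave in $\pi$.

*Step 1: smoothing.* Fix $\varepsilon\in(0,1)$. Let $G$ be an independent copy of $H$, and set
$$
H^\varepsilon=\sqrt{1-\varepsilon}\,H+\sqrt\varepsilon\,G,\qquad \pi^\varepsilon_H=\mathbb E[\pi_{H^\varepsilon}|H].
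$$
The matrix $H^\varepsilon$ has the law of $H$, so the two policies give $S$ the same marginal law. Also, $\mathbb E\|H^\varepsilon-H\|_F^2\le2n\varepsilon$. Lemma 1 and concavity give
$$
\begin{aligned}
nR_w=\mathbb E\Psi(\pi_{H^\varepsilon},H^\varepsilon)
&\le\mathbb E\Psi(\pi_{H^\varepsilon},H)+3\sigma n\sqrt\varepsilon\\
&\le\mathbb E\Psi(\pi_H^\varepsilon,H)+3\sigma n\sqrt\varepsilon.
\end{aligned} \tag{8}
$$

*Step 2: Fisher information.* Being a Gaussian convolution, $\pi^\varepsilon_H$ is smooth and positive on every pattern of positive marginal probability. Draw $S$ from $\pi_{H^\varepsilon}$. Differentiating the Gaussian kernel gives
$$
\nabla_H\log\pi_H^\varepsilon(S)=n\sqrt{(1-\varepsilon)/\varepsilon}\;\mathbb E[G|S,H].
$$
The squared norm of the mean of a law is at most twice its divergence from the standard Gaussian law. Applied to $\sqrt nG$, this yields
$$
n\,\mathbb E\|\mathbb E[G|S,H]\|_F^2\le2I(S;G|H)\le2n\log2.
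$$
Hence $\pi^\varepsilon$ is $K$-smooth with $K=(2\log2)/\varepsilon$.

*Step 3: replacing the matrix.* Apply Theorem 2 to $H_1$. Apply it again to $H_2$, treating the other rows as the independent random element. With $\bar\Psi(\pi)=\mathbb E\Psi(\pi,G)$, we obtain
$$
\mathbb E\Psi(\pi_H^\varepsilon,H)=\mathbb E\bar\Psi(\pi_H^\varepsilon)+o(n).
$$
The function $\bar\Psi$ is concave and invariant under permutations of the coordinates. As in [1, Th. 5], averaging a law over all permutations cannot decrease $\bar\Psi$. This averaging preserves the law of $m_S$, so Lemma 3 gives
$$
\bar\Psi(\pi)\le n\mathbb E_\pi[\mathcal I_1(m_S,q_1)-\mathcal I_1(m_S,q_2)]+o(n).
$$
Substitute these estimates into (8). Let $n\to\infty$, and then $\varepsilon\to0$. ∎

Our examples use Gaussian amplitudes. For these, as $\sigma\to\infty$ and uniformly in $x$,
$$
\mathcal I_j(x,q)=\tfrac12\min(x,q)\log\sigma^2+O(1),\qquad j=1,2. \tag{9}
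$$
By (4), it suffices to check $j=2$, where the function minimized is $\frac x2\log(1+q\lambda\sigma^2)+q\ell(\lambda)$. The choices $\lambda=1$ and $\lambda=\sigma^{-2}$ give the upper bound. For the lower bound, put $m=\min(x,q)$. For $\lambda\le1$, the function is at least
$$
\tfrac m2\log(q\lambda\sigma^2)-\tfrac m2\log\lambda-\tfrac q2=\tfrac m2\log(q\sigma^2)-\tfrac q2.
$$

## IV. Channel Coding

### A. Controlled sparsity pattern

**Theorem 4 (memoryless patterns are optimal).** We have $C_c(p)=\mathcal I_1(p,q)$. This rate is attained by the blind i.i.d. Bernoulli$(p)$ pattern.

*Proof.* The law of $S_0U_1$ is affine in $x$, and mutual information is concave in the input law. Hence (2) is a minimum of concave functions of $x$, and is concave. Theorem 3 with $k_2=0$ and Jensen's inequality give the converse. Theorem 1 gives achievability. ∎

For Gaussian matrices, this proves the conjecture that follows [1, Th. 5]. It also shows that the conclusion survives when the transmitter knows the matrix.

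### B. Informative sparsity pattern

Here the memoryless rate is $\varphi_i(x)=\mathcal I_1(x,q)-\mathcal I_2(x,q)$, as in [1, Th. 7].

**Theorem 5 (informative pattern).** We have $C_i(p)=\operatorname{conc}\varphi_i(p)$. This rate is attained by a blind mixture of at most two memoryless laws.

If the amplitudes are Gaussian and $q<1$, then
$$
\lim_{\sigma\to\infty}C_i(p)=c(p):=
\begin{cases}h_2(p),&p\le q,\\[2pt] \dfrac{1-p}{1-q}\,h_2(q),&p\ge q,\end{cases} \tag{10}
$$
and $C_i(p)\le c(p)$ for every $\sigma$. If also $q\le p/2$, then $\varphi_i(p)\le q^2/(2p^2)$ for every $\sigma$.

*Proof.* We have $nR_i=I(X;Y|H)-I(X;Y|S,H)$. Theorem 3 and (5) therefore give $R_i\le\mathbb E\varphi_i(m_S)+o(1)$, with equality for blind permutation-invariant laws. The maximum of $\mathbb E\varphi_i(m)$ subject to $\mathbb Em=p$ is $\operatorname{conc}\varphi_i(p)$. It is attained by a law of $m$ on at most two points. Mixing the corresponding memoryless laws proves the first assertion.

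Now take Gaussian amplitudes. Let $\iota(x,\gamma)$ be the mutual information between $S_0$ and an observation with conditional law $\mathcal N(0,1+\gamma S_0)$. The functions minimized in (2) and (3) differ by $\iota(x,q\lambda\sigma^2)$. Let $\lambda_1,\lambda_2$ be their respective minimizers, and put $\gamma_j=q\lambda_j\sigma^2$. Then
$$
\iota(x,\gamma_1)\le\varphi_i(x)\le\iota(x,\gamma_2). \tag{11}
$$
With $u=\gamma_2/(1+\gamma_2)$, stationarity in (3) reads $xu=q(1-\lambda_2)$. In particular, $xu\le q$.

Suppose that $x\ge q$. The density of $\mathcal N(0,1+\gamma_2)$ is at least $\sqrt{1-u}\ge1-q/x$ times that of $\mathcal N(0,1)$. The observation is thus a degraded version of $S_0T$, where $T\sim\text{Bernoulli}(q/x)$ is independent of $S_0$. Consequently,
$$
\varphi_i(x)\le h_2(q)-xh_2(q/x).
$$
The right side is convex on $[q,1]$ and agrees with $c$ at both endpoints, so it is at most $c(x)$. For $x\le q$, (4) gives $\varphi_i(x)\le c(x)$ directly. The function $c$ is the minimum of $h_2$ and an affine function, so it is concave. Hence $C_i(p)\le c(p)$.

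Next fix $0<x<q$. By (9),
$$
\tfrac q2\big[\log(q\sigma^2/\gamma_1)-1\big]\le q\ell(\lambda_1)\le\mathcal I_1(x,q)=\tfrac x2\log\sigma^2+O(1).
$$
This forces $\gamma_1\to\infty$ as $\sigma\to\infty$, and (11) gives $\varphi_i(x)\to h_2(x)$. This proves (10) for $p<q$. For $p\ge q$, mix the densities $x$ and $1$, giving weight $(1-p)/(1-x)$ to the first, and let $x\uparrow q$.

Finally, take $x=p\ge2q$, so that $u\le q/p\le\frac12$. Then
$$
\iota(p,\gamma_2)\le D\big(\mathcal N(0,1)\,\|\,\mathcal N(0,1+\gamma_2)\big)=\tfrac12[-\log(1-u)-u]\le\tfrac12u^2.\qquad∎
$$

For fixed $p$, the ratio of $c(p)$ to the memoryless bound diverges as $q\to0$. For example, take $p=0.5$ and $q=0.05$. A memoryless pattern conveys at most $0.005$ nats per coordinate at any SNR, whereas the optimum tends to about $0.104$. The statement in [1, Sec. IV-C] that memory gives no gain therefore fails under the average sparsity constraint.

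## V. The Wiretap Channel

The memoryless secrecy rate of [1, Th. 8] is $\varphi_w(x)=\mathcal I_1(x,q_1)-\mathcal I_1(x,q_2)$.

### A. Nested measurements

**Theorem 6 (optimal secrecy rate).** In the nested model, $C_w(p)=\operatorname{conc}\varphi_w(p)$. This rate is attained by a blind mixture of at most two memoryless laws.

*Proof.* Apply Theorem 3 and optimize the law of $m_S$, as in Theorem 5. ∎

### B. The gain from memory

**Theorem 7 (optimal prelog).** Let the amplitudes be Gaussian. In both the nested and the independent model, as $\sigma\to\infty$,
$$
C_w(p)=\tfrac12(q_1-q_2)\min(1,p/q_1)\log\sigma^2+O(1),
$$
whereas
$$
\varphi_w(p)=\tfrac12\big(\min(p,q_1)-q_2\big)_+\log\sigma^2+O(1).
$$
The first prelog is strictly larger whenever $p<q_1$.

*Proof.* Put $d(x)=(\min(x,q_1)-q_2)_+$. By (9), $\varphi_w(x)=\frac12d(x)\log\sigma^2+O(1)$, uniformly in $x$. Also, $\operatorname{conc}d(p)=(q_1-q_2)\min(1,p/q_1)$. Blind mixtures attain $\operatorname{conc}\varphi_w(p)$ in either model, by Lemma 3. This gives the lower bound.

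Conditioning on $S$ changes each information term by at most $n\log2$ and cannot increase it. So (5) gives, for every policy,
$$
R_w\le\log2+\mathbb E[\mathcal I_2(m_S,q_1)-\mathcal I_2(m_S,q_2)]+o(1).
$$
The upper bound follows from (9). ∎

At $p=0.2$ and $q_2=0.3$, the values used in the figures of [1], the memoryless rate is bounded in the SNR. With $q_1=0.6$, the optimum grows as $0.05\log\sigma^2$.

A gain occurs even inside the class of [1, Th. 9]. Take
$$
\pi(S)\propto e^{nf(m_S)},\qquad f(m)=-\beta m(1-m),\qquad\beta>2.
$$
The function $f$ is analytic and nonpositive, and $\mathbb Em_S=\frac12$ by symmetry. This is the Curie–Weiss law. The function $h_2+f$ has two maximizers, $a<\frac12$ and $1-a$, and each carries limiting probability $\frac12$.

For Gaussian amplitudes, $q_1=1$ and $q_2=\frac12$, Lemma 3 and (9) give the secrecy rate
$$
\tfrac14\big(\tfrac12-a\big)\log\sigma^2+O(1).
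$$
The memoryless rate at $p=\frac12$ stays bounded.

Thus [1, Th. 9] depends on the tacit assumption that $h_2+f$ has a unique maximizer. Under that assumption its conclusion is correct. More generally, if $m_S\to p$ in probability, Theorem 3 and (5) bound $R_i$ and the nested $R_w$ by their memoryless values, for every policy.

### C. Independent matrices

For fixed independent matrices, the secrecy objective need not be concave in the pattern law. The last inequality in (8) is then unavailable, and we obtain the exact rate only for restricted policies.

**Theorem 8 (restricted policies).** In the independent model, consider sequences of policies with $\mathbb Em_S\to p$ that satisfy either of the following conditions:

1. They are $K$-smooth in $(H_1,H_2)$, for a fixed $K$.
2. They take at most $e^{o(n^2)}$ distinct values.

In each class, the optimal limiting rate is $\operatorname{conc}\varphi_w(p)$.

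*Proof.* Apply Theorem 2 in the first case, and Lemma 2 in the second, to each matrix separately. This gives $nR_w=\mathbb E\bar\Psi(\pi_{H_1,H_2})+o(n)$. Here $\bar\Psi$ is the same function as in Theorem 3, since it depends only on the marginal laws of the two matrices. Step 3 of that proof gives the converse. Blind mixtures belong to both classes. ∎

The first class contains every Gibbs policy $\pi_H(S)\propto e^{\mathcal E(S,H)}$ with a $C^1$ energy satisfying $\mathbb E\max_S\|\nabla_H\mathcal E\|_F^2=O(n^2)$. An example is $\mathcal E=|H_1S|^2-|H_2S|^2$.

## VI. Conclusions

For Gaussian matrices and independent symmetric amplitudes, we found the best rates obtainable by pattern control in three settings of [1], taking nested measurements in the wiretap setting. Time sharing between two densities accounts for the entire possible improvement, and that improvement can be unbounded. Adapting the pattern law to the matrix adds nothing to the rate.

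For independent wiretap matrices and unrestricted policies, the exact rate at finite SNR remains open. Our results do not cover a transmitter that correlates the amplitudes with the pattern or with the matrix.

## Appendix A: Proof of Theorem 2

### 1. Bounded amplitudes and a side channel

By symmetry, we may write $U_i=\phi_0(g_i)$, where the $g_i$ are i.i.d. standard normal and $\phi_0$ is odd. Given $\eta>0$, choose an odd smooth function $\phi$ and a constant $L$ such that
$$
|\phi|,|\phi'|\le L,\qquad\mathbb E(\phi(g_1)-\phi_0(g_1))^2\le\eta^2.
$$
By Lemma 1, replacing $\phi_0$ by $\phi$ changes $F(\pi,B)$ by at most $\eta\sqrt k\|B\|_F$. Each side of the claimed identity therefore changes by at most $\eta n$. From now on, $U_i=\phi(g_i)$.

Let $Z_s=sX+\mathsf B_s$, where $\mathsf B$ is an independent standard Brownian motion in $\mathbb R^n$. For deterministic $\pi$ and $B$, put $Y=BX+W$ and $F_s(\pi,B)=I(X;Y,Z_s)$. Then
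$$
0\le F_s-F\le nsL^2/2. \tag{A.1}
$$
Fix $\delta\in(0,1]$, and write $\operatorname{av}_s$ for the average over $s\in[0,\delta]$. Constants $C$ below depend only on $L$ and $\delta$.

Let $\mathcal F_s$ be generated by $Y$ and $(Z_u)_{u\le s}$. If $\mu$ is the law of $X$, then the posterior given $\mathcal F_s$ is proportional to
$$
\exp\big\{\theta_s^Tx-\tfrac12x^T(B^TB+sI)x\big\}\,\mu(dx),\qquad\theta_s=B^TY+Z_s. \tag{A.2}
$$
Denote its mean by $\hat x_s$ and its covariance by $\Sigma_s$. Put $r_s=Y-B\hat x_s=\mathbb E[W|\mathcal F_s]$.

Up to a constant, $F_s$ is the entropy of a mixture with weights $\pi(S)$. Its derivative with respect to $\pi(S)$ is therefore, up to a constant independent of $S$ and $B$,
$$
-\mathbb E\Big[\log\int e^{-\frac12|B(X-x)+W|^2-\frac12|\sqrt s(X-x)+N|^2}\mu(dx)\,\Big|\,S\Big],
$$
where now $N=\mathsf B_s/\sqrt s$. Differentiating in $B$ gives the posterior average of $(Y-Bx)(X-x)^T$. Hence
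$$
\frac{\partial}{\partial\pi(S)}\nabla_BF_s=\Gamma_s(S):=\mathbb E\big[r_s(X-\hat x_s)^T+B\Sigma_s\,\big|\,S\big]. \tag{A.3}
$$
Because $X$ is bounded, these differentiations are legitimate. For fixed $n$, both $\nabla_BF_s$ and $\Gamma_s$ are $O(1+\|B\|)$, uniformly in $\pi$.

### 2. The main estimate

**Lemma 4.** Let $\Delta$ be any map from patterns to $k\times n$ matrices, and put $D^2=\mathbb E_\pi\|\Delta(S)\|_F^2$. For $n\ge2$,
$$
\operatorname{av}_s\big|\mathbb E_\pi\langle\Delta(S),\Gamma_s(S)\rangle\big|\le C(1+\|B\|^2)\,D\,n^{11/12}\log n.
$$

*Proof. Step 1: the posterior covariance.* For $t>s$, compare the conditional mean with the best linear estimator of $X$ from $Z_t-Z_s$, conditionally on $\mathcal F_s$. This gives
$$
\mathbb E[\Sigma_t|\mathcal F_s]\preceq\Sigma_s\big(I+(t-s)\Sigma_s\big)^{-1}. \tag{A.4}
$$
Thus $\mathbb E\operatorname{tr}\Sigma_s$ is nonincreasing, and its derivative is at most $-\mathbb E\operatorname{tr}\Sigma_s^2$ almost everywhere. Consequently,
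$$
\operatorname{av}_s\mathbb E\operatorname{tr}\Sigma_s^2\le nL^2/\delta. \tag{A.5}
$$

*Step 2: the integrated covariance.* The bound (A.5) permits eigenvalues of order $\sqrt n$, which would be too large for our purpose. We show that the time average has smaller eigenvalues. Define
$$
A_s=\int_0^s\Sigma_u\,du,\qquad Q_s=\mathbb E[A_\delta-A_s|\mathcal F_s].
$$
Integrating (A.4) gives $0\preceq Q_s\preceq\log(I+\Sigma_s)$. In particular, $\|Q_s\|\le\log(1+nL^2)$.

Put $M=\mathbb E\operatorname{tr}A_\delta^3=3\mathbb E\int_0^\delta\operatorname{tr}(A_s^2\Sigma_s)\,ds$. Substitute $A_s^2=\int_0^s(A_u\Sigma_u+\Sigma_uA_u)\,du$, interchange the integrals, and condition on $\mathcal F_u$. By Cauchy–Schwarz,
$$
M=6\,\mathbb E\int_0^\delta\operatorname{tr}(A_u\Sigma_uQ_u)\,du
\le6\Big(\frac M3\Big)^{1/2}\Big(\mathbb E\int_0^\delta\operatorname{tr}(Q_u\Sigma_uQ_u)\,du\Big)^{1/2}.
$$
Since $\operatorname{tr}\Sigma_u\le nL^2$, it follows that
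$$
\mathbb E\|A_\delta\|^3\le M\le12\,\delta nL^2\log^2(1+nL^2). \tag{A.6}
$$

Let $a=\operatorname{av}_s\|\Sigma_s\|$ and $b=\|A_\delta\|/\delta$, and write $\Delta=\Delta(S)$. We have $\|\Delta\Sigma_s\|_F^2\le\|\Sigma_s\|\operatorname{tr}(\Delta\Sigma_s\Delta^T)$. Because $\Delta$ does not depend on $s$, every sample path satisfies
$$
\operatorname{av}_s\|\Delta\Sigma_s\|_F\le\|\Delta\|_F\sqrt{ab}.
$$
By (A.5) and (A.6),
$$
\mathbb E[ab]\le(\mathbb Ea^2)^{1/2}(\mathbb Eb^3)^{1/3}\le Cn^{5/6}\log^{2/3}n.
$$
Therefore
$$
\operatorname{av}_s\mathbb E\|\Delta\Sigma_s\|_F\le CDn^{5/12}\log n. \tag{A.7}
$$

*Step 3: the posterior mean.* Fix $s$ and condition on $S$. The vector
$$
\theta_s=(B^TB+sI)X+B^TW+\sqrt sN
$$
is an odd function of the standard Gaussian vector $\zeta=(g,W,N)$. Its Jacobian has operator norm at most $C(1+\|B\|^2)$.

The law $\mu$ is symmetric. By (A.2), $\hat x_s$ is therefore an odd function of $\theta_s$, and its Jacobian is $\Sigma_s$. In particular, $\mathbb E[\hat x_s|S]=0$.

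The Maurey–Pisier inequality [19] gives $\mathbb E|f(\zeta)-\mathbb Ef(\zeta)|\le2\mathbb E\|\nabla f(\zeta)\|_F$ for smooth vector-valued $f$. Apply it conditionally on $S$ to $f=\Delta\hat x_s$, and use (A.7):
$$
\operatorname{av}_s\mathbb E|\Delta\hat x_s|\le C(1+\|B\|^2)Dn^{5/12}\log n. \tag{A.8}
$$

*Step 4: conclusion.* By (A.3), we must bound the expectation of
$$
r_s^T\Delta X+\langle\Delta,B\Sigma_s\rangle-r_s^T\Delta\hat x_s.
$$
Jensen's inequality gives $\mathbb E|r_s|^2\le k$ and
$$
\mathbb E(|r_s|-\sqrt k)_+^2\le\mathbb E(|W|-\sqrt k)_+^2\le1.
$$
Given $S$, the entries of $X$ are independent and centered, so $\mathbb E|\Delta X|^2\le L^2D^2$. The first term thus contributes at most $LD\sqrt n$. By (A.5), the second contributes at most $C\|B\|D\sqrt n$ on average over $s$. For the third, $|\hat x_s|\le L\sqrt n$ gives
$$
|r_s^T\Delta\hat x_s|\le\sqrt k\,|\Delta\hat x_s|+L\sqrt n\,(|r_s|-\sqrt k)_+\|\Delta\|_F.
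$$
The last summand has expectation at most $LD\sqrt n$, and (A.8) bounds the other. ∎

### 3. Interpolation

Let $G$ be an independent copy of $H$. For $0\le t\le\pi/2$, put
$$
B_t=H\cos t+G\sin t,\qquad\dot B_t=-H\sin t+G\cos t.
$$
These are independent copies of $H$, and $H=B_t\cos t-\dot B_t\sin t$. Define
$$
\psi(t)=\operatorname{av}_s\mathbb EF_s(\pi_H,B_t).
$$
Integrate by parts in $\dot B_t$, holding $B_t$ fixed. Only the policy is differentiated, so (A.3) gives
$$
\begin{aligned}
\psi'(t)&=\operatorname{av}_s\mathbb E\big\langle\dot B_t,\nabla_BF_s(\pi_H,B_t)\big\rangle\\
&=-\sin t\;\operatorname{av}_s\mathbb E\sum_S\pi_H(S)\Big\langle\tfrac1n\nabla_H\log\pi_H(S),\,\Gamma_s(S)\Big\rangle.
\end{aligned}
$$
Here $\Gamma_s$ is evaluated at $(\pi_H,B_t)$. Integrability follows from (6) and the bounds stated after (A.3).

Condition on $H$, on $G$, and on any additional randomness in the policy. Apply Lemma 4 with $\Delta(S)=n^{-1}\nabla_H\log\pi_H(S)$. By (6), $\mathbb ED^2\le K$. Also, $\mathbb E\|B_t\|^4$ is bounded by an absolute constant. Hence
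$$
|\psi'(t)|\le C\sqrt K\,n^{11/12}\log n.
$$
Integrate in $t$, use (A.1), and restore the original amplitudes. We obtain
$$
\tfrac1n\big|\mathbb EF(\pi_H,H)-\mathbb E\bar F(\pi_H)\big|\le2\eta+\delta L^2+C\sqrt K\,n^{-1/12}\log n.
$$
Let $n\to\infty$, then $\delta\to0$, and finally $\eta\to0$. ∎

## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1.* This is a form of the Wasserstein continuity of entropy; compare [20]. Put $Y_t=(1-t)V+tV'+W$. The score of its density is $-\mathbb E[W|Y_t]$, so
$$
\frac d{dt}h(Y_t)=\mathbb E\big\langle V'-V,\mathbb E[W|Y_t]\big\rangle.
$$
Apply Cauchy–Schwarz and integrate. The second assertion follows from $\mathbb EXX^T\preceq\sigma^2I$. ∎

*Proof of Lemma 2.* By Lemma 1, $F(\pi,H)$ is a $\sigma$-Lipschitz function of the standard Gaussian matrix $\sqrt nH$. It is therefore $\sigma$-sub-Gaussian. The usual bound on the maximum of $2M$ sub-Gaussian variables applies. ∎

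*Proof of Lemma 3.* Suppose that two pattern laws can be coupled at expected Hamming distance $d$. Using the same amplitudes for both, Lemma 1 gives
$$
|\bar F(\pi)-\bar F(\pi')|\le\sigma\sqrt{nd}. \tag{B.1}
$$
For the i.i.d. Bernoulli$(x)$ law, $\bar F/n\to\mathcal I_1(x,q)$ by Theorem 1. By (B.1), these functions of $x$ are equicontinuous. The convergence is therefore uniform, and the limit is continuous.

The uniform law on patterns of weight $w$ can be coupled to the i.i.d. Bernoulli$(w/n)$ law with $d\le\sqrt n$, by adding or deleting ones at random. A permutation-invariant law is a mixture of these uniform laws. Conditioning on the weight changes the information by at most $\log(n+1)$. This proves the first assertion.

For a point mass, $\bar F$ depends only on the weight $w$. Take $w=\lfloor xn\rfloor$ with $x>0$. The active columns form a model of dimension $w$, with sampling ratio tending to $q/x$ and amplitudes $\sqrt{w/n}\,U_i$. Lemma 1 allows us to replace these amplitudes by $\sqrt x\,U_i$. Theorem 1 then gives the limit (3). The case $x=0$ is trivial, and (B.1) again gives uniformity and continuity. ∎
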